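# Lower Bounds on Hidden Observations in Assets Defending Differential Games, and an Example Where Decoupling Fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how rarely the defender can observe in a linear-quadratic-Gaussian defending assets differential game with costly, hidden observations. Controls are unbounded, and the attacker has simple motion. Its running weight on avoiding the defender exceeds its weight on reaching the asset by a normalized margin $\delta^2>0$. We prove that every randomized, adaptive defender with a finite guaranteed payoff must observe at a long-run rate of at least an explicit multiple of $\delta^3$, whatever the price of an observation.

We then construct a scalar family of games and find its least rates, counted against a passive attacker, for long horizons and $\delta\to0$. The rate is $\delta/\pi$ for fixed schedules and $\delta^2$ for arbitrary strategies. It is $\delta^3/(2\alpha^{3/2})$ if the attacker cannot observe, where $-\alpha$ is the first zero of the Airy function. When the noise is small relative to the defender's price, the last two orders also govern the upper and lower values. Thus a sensor that the attacker almost never uses can multiply the defender's loss by an unbounded factor.

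## I. Introduction

A vehicle that guards an asset often has to pay for each look at an intruder. Linear-quadratic defending assets differential games (DADGs) [2] give a tractable model of the engagement, and Huang, Chen and Zhu [1] added a price for each observation of the opponent. They insert state estimates into the full-information feedback laws and optimize over fixed observation instances. They conclude that the players' observation problems decouple, and that the optimal number of observations is at most a constant divided by the price. In their case study, optimized instances cost at least 30% less than periodic ones.

In this model a player is not told when it is being observed. A defender may therefore gain by observing at random, and an attacker may gain by a *feint*, a large excursion that it hopes will go unnoticed. We study how far the number of observations can be reduced when both options are allowed.

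Games with observation costs go back to Olsder [3], and Maity and Baras [4] treated the continuous-time linear-quadratic case. The work closest to ours is by Maity [5], who builds on sampled-data $H_\infty$ control [6]. For noise-free pursuit-evasion, he shows that the payoff is unbounded if a Riccati equation escapes between two scheduled observations, and he finds the shortest schedule that avoids this. He also notes informally that unknown instances put the evader in a dilemma. Aggarwal, Başar and Maity [7] allow randomized sensing, but they fix the opponent's feedback law and leave the equilibrium problem open. Antunes and Hespanha [8] prove a limit on what event triggering can gain over periodic sampling in $h_\infty$ control. The idea that random inspections can outperform periodic ones is known in economics [9], [10].

The contributions of this paper are the following. All of them assume an attacker in simple motion and a positive margin $\delta$, defined in (3).

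First, we prove a lower bound of order $\delta^3$ on the observation rate of every defender with a finite guarantee. It holds in any dimension, for any linear defender dynamics, and for randomized, adaptive and nonlinear strategies.

Second, we construct a scalar family in which the constant of that bound is asymptotically attained against attackers that cannot observe. If the attacker can observe at any finite price, the least rate in this family rises to $\delta^2$, and Poisson sampling attains it. The escape-time schedules of [5] need rate $\delta/\pi$. So randomization improves on every fixed schedule by an unbounded factor, and we determine that factor asymptotically.

Third, we bound both values of these games when the noise is small. The bounds show that the decoupling of [1] fails by an unbounded factor once arbitrary strategies are admitted.

Sec. II states the game, and Sec. III proves the general lower bound. Sec. IV treats the scalar family, with one proof deferred to the Appendix.

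### A. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm in time, and $\hat f(\nu)=\int f(t)e^{-i\nu t}dt$. The largest zero of the Airy function is $-\alpha$, with $\alpha\approx2.338$. We use one classical fact [11]: for $\beta>0$, the operator $-d^2/dr^2+\beta^3r$ on $(0,\infty)$ with a Dirichlet condition has least eigenvalue $\alpha\beta^2$ and ground state $\mathrm{Ai}(\beta r-\alpha)$. The letter $C$ denotes finite constants that may change from line to line and never depend on the strategies being estimated.

## II. Defending an Asset with Hidden Observations

The attacker and the defender move in $\mathbb R^n$ during $[0,T]$ according to
$$
dx_a=b_au_a\,dt+C_a\,dw_a,\qquad dx_d=(A_dx_d+B_du_d)\,dt+C_d\,dw_d. \tag{1}
$$
Here $b_a>0$ is a scalar, and $w_a,w_d$ are independent standard Wiener processes. Both players know the initial states and the continuous asset trajectory $x_s$. With nonnegative weights, set
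$$
\begin{aligned}
\Psi={}&\int_0^T\big(|u_a|^2-|u_d|^2+\omega_a^I|x_a-x_s|^2-\omega_d^I|x_d-x_a|^2\big)dt\\
&+\omega_a|x_a(T)-x_s(T)|^2-\omega_d|x_d(T)-x_a(T)|^2 .
\end{aligned} \tag{2}
$$
The attacker minimizes, and the defender maximizes,
$$J=\mathbb E[\Psi+O_aN_a-O_dN_d].$$
Here $N_i$ is the number of times player $i$ samples the opponent's state. The prices satisfy $0\le O_a<\infty$ and $0<O_d<\infty$; in [1] they are equal. Throughout, we write $q=\omega_d^I$ and assume
$$
\delta:=b_a\sqrt{\omega_d^I-\omega_a^I}>0. \tag{3}
$$

Each player has an independent private random seed. A *strategy* $\gamma_i$ chooses the control and the observation instances as measurable, nonanticipative functions of the seed, the player's own noise and the samples received. In particular, each player knows its own state. Neither is told the other's control or observation instances.

To make $J$ finite, we require
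$$
N_i\le Z,\qquad |u_i(t)|\le Z+c\sup_{r\le t}\big(|x_a(r)|+|x_d(r)|\big).
$$
Here $c$ is a constant and $Z$ is a square-integrable function of the player's seed and noise. Both may depend on the strategy. A play is then constructed by induction over the observations, and Gronwall's inequality gives finite second moments.

We use the following terms.

- A *fixed schedule* is a deterministic set of observation instances, used with an arbitrary control.
- An attacker strategy is *blind* if it never observes.
- A defender strategy is *secure* if $\inf_{\gamma_a}J>-\infty$. It is *blind-secure* if the infimum over blind attackers is finite.

A secure strategy is blind-secure. The defender's strategy in any Nash or $\varepsilon$-Nash equilibrium is secure.

We write $\underline V=\sup_{\gamma_d}\inf_{\gamma_a}J$ and $\overline V=\inf_{\gamma_a}\sup_{\gamma_d}J$. The same values with the attacker restricted to blind strategies are $\underline V_{\rm bl}$ and $\overline V_{\rm bl}$.

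## III. Theoretical Results

### A. The Payoff of a Feint

Fix a defender strategy $\gamma_d$ and an attacker strategy $\gamma_a^0$. We call their play the *reference play* and mark it with the superscript $0$. Let
$$Y=\mathbb E\big(\|u_a^0\|^2+\|u_d^0\|^2\big),$$
and let $\mu_s(r)$ be the expected number of defender observations in $(s,s+r]$ in this play. The variable
$$D=1+\|u_a^0\|+\|u_d^0\|+\sup|w_a|+\sup|w_d|$$
satisfies $\mathbb ED^2\le C(1+Y)$, and the reference states are bounded by $CD$.

A *profile* is a nonzero Lipschitz function $\phi:\mathbb R\to\mathbb R$ that vanishes outside $[0,L]$, where $L\le T$. Its gain is
$$
g=b_a^{-2}\int_0^L(\delta^2\phi^2-\dot\phi^2)\,dr .
$$
Let $s\in[0,T-L]$ and $M>0$, write $\phi_s=\phi(\cdot-s)$, and fix a unit vector $\mathbf e$. The *blind feint* follows $\gamma_a^0$ until time $s$. It then stops observing and plays $u_a=M\dot\phi_s\mathbf e/b_a$.

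Let $\Gamma\in(0,\infty]$ bound the $L^2$ gain of $\dot\zeta=A_d\zeta+B_du$, $\zeta(0)=0$, on all horizons. The choice $\Gamma=\infty$ is always allowed. Put
$$\kappa=\frac{q^2}{q+\Gamma^{-2}}\le q .$$

**Lemma 1.** *For every $\varepsilon>0$ there is a constant $C$, independent of $s$ and $M$, such that the blind feint against $\gamma_d$ gives*
$$
\mathbb E\Psi\le M^2\Big(-g+\kappa\int_0^L\mu_s(r)\phi(r)^2dr+\varepsilon\Big)+C(1+Y). \tag{4}
$$

*Proof.* Run the feint and the reference play with the same seeds and noises. Let $\tau$ be the defender's first reference observation in $(s,T]$, with $\tau=T$ if there is none. The defender has the same information in both plays before $\tau$. Hence $\tilde u=u_d-u_d^0$ and $\zeta=x_d-x_d^0$ vanish before $\tau$. Also $\dot\zeta=A_d\zeta+B_d\tilde u$.

The payoff $\Psi$ is a bounded quadratic form in $(u_a,u_d,x_a,x_d,x_s)$, with the $L^2$ norm on controls and the supremum norm on states. In the feint, this tuple equals
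$$(M\dot\phi_s\mathbf e/b_a,\ \tilde u,\ M\phi_s\mathbf e,\ \zeta,\ 0)$$
plus a remainder of norm at most $CD$. Since $\phi_s(T)=0$,
$$
\Psi\le-M^2g+\int_\tau^T\big(2qM\phi_s\,\mathbf e'\zeta-q|\zeta|^2\big)dt-\|\tilde u\|^2+CD(M+\|\tilde u\|+D).
$$
For $\varepsilon_1\in(0,1)$, the last term is at most $\varepsilon_1(M^2+\|\tilde u\|^2)+CD^2$. Use $\|\tilde u\|^2\ge\Gamma^{-2}\|\zeta\|^2$ and maximize over $\zeta$ pointwise. This gives
$$
\Psi\le M^2\Big(-g+\frac{q^2}{q+(1-\varepsilon_1)\Gamma^{-2}}\int_\tau^T\phi_s^2\,dt+\varepsilon_1\Big)+CD^2 .
$$
Finally, $\mathbb P(\tau<s+r)\le\mu_s(r)$ for $r\le L$. Take expectations and choose $\varepsilon_1$ small. ∎

### B. The Number of Observations

**Theorem 1.** *Assume (1)–(3), and let $\gamma_d$ be blind-secure.*

*(i) If $\gamma_d$ uses a fixed schedule, then $N_d\ge\delta T/\pi-1$.*

*(ii) Let*
$$
0<\lambda<\lambda_*:=\frac{\delta^3}{\alpha^{3/2}b_a^2\kappa}.
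$$
*There is an $L$, depending only on $\lambda$, $\delta$ and $b_a^2\kappa$, such that $\mathbb EN_d\ge\lambda(T-L)$ against every blind attacker. If $\gamma_d$ is secure, this holds against every attacker.*

*Proof.* (i) Suppose that $(s,s+L)\subset[0,T]$ contains no observation and that $L>\pi/\delta$. The profile $\sin(\pi r/L)$ has $g>0$, and $\mu_s(r)=0$ for $r<L$. Take a blind reference attacker. By (4), $J\to-\infty$ as $M\to\infty$. So all $N_d+1$ gaps have length at most $\pi/\delta$.

(ii) Take the given attacker as $\gamma_a^0$, and consider a profile with $L<T$. Each observation lies in $(s,s+r]$ for a set of $s$ of measure at most $r$. Therefore
$$\int_0^{T-L}\mu_s(r)\,ds\le r\,\mathbb EN_d^0.$$
Let the attacker draw $s$ uniformly from $[0,T-L]$. With $p=\kappa\int_0^Lr\phi^2dr$, (4) becomes
$$
\mathbb E\Psi\le M^2\Big(-g+\frac{p\,\mathbb EN_d^0}{T-L}+\varepsilon\Big)+C(1+Y). \tag{5}
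$$
The feint is blind if $\gamma_a^0$ is, and its observation cost is bounded independently of $M$. The defender's finite guarantee thus forces the coefficient of $M^2$ to be nonnegative for every $\varepsilon$. That is,
$$
\mathbb EN_d^0\ge(T-L)\,g/p. \tag{6}
$$

It remains to choose the profile. Let $\beta=\delta/\sqrt\alpha$ and $f(r)=\mathrm{Ai}(\beta r-\alpha)$. Then $f(0)=0$ and $-\ddot f+\beta^3rf=\delta^2f$, so
$$\int_0^\infty(\delta^2f^2-\dot f^2)\,dr=\beta^3\int_0^\infty rf^2dr.$$
Hence $g/p=\lambda_*$ for $f$. Both $f$ and $\dot f$ decay faster than exponentially, so a smooth cutoff at a large $L$ gives a profile with $g/p\ge\lambda$. If $T\le L$, there is nothing to prove. ∎

**Remark 1.** Part (i) is the escape-time obstruction of [5] in the present model. Part (ii) is what remains of it when the instances are random and adaptive. Neither bound involves the prices, the noise or the asset trajectory.

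In contrast, [1, Theorem 2] prescribes no observations once the price is large. Under (3) and $T>\pi/\delta$, that prescription is not part of a Nash equilibrium. The reason is that the error covariance used in [1] assumes that the opponent keeps its prescribed control.

## IV. Case Studies

For $0<\delta<1$ and $\sigma\ge0$, put $b=\sqrt{1+\delta^2}$ and consider the scalar game
$$
\begin{gathered}
dx_a=u_a\,dt+\sigma\,dw_a,\qquad dx_d=(-2x_d+bu_d)\,dt+\sigma\,dw_d,\\
\omega_a^I=4,\qquad \omega_d^I=4+\delta^2,\qquad \omega_a=2,\qquad \omega_d=1 .
\end{gathered} \tag{7}
$$
The asset and both initial states are at the origin. The parameter $\delta$ agrees with (3).

The terminal payoff is $Q(x)=x_a^2+2x_ax_d-x_d^2$. Define
$$v_a=u_a+x_a+x_d,\qquad v_d=u_d-b(x_a-x_d),$$
$$
\Psi_t=\int_0^t\big(u_a^2-\delta^2x_a^2+2qx_ax_d-qx_d^2-u_d^2\big)dr+Q(x(t)). \tag{8}
$$
Then $\Psi_T=\Psi$. By Itô's formula, whose two second-order terms cancel, $\Psi_t$ has drift $v_a^2-v_d^2$. So for every stopping time $\theta\le T$,
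$$
\mathbb E\Psi=\mathbb E\Psi_\theta+\mathbb E\int_\theta^T(v_a^2-v_d^2)\,dt. \tag{9}
$$
In particular, the full-information game has value $0$ on every horizon. Other initial states only add $Q(x(0))$, as one sees by subtracting the noise-free path with $v_a=v_d=0$.

The *passive attacker* plays $u_a=-x_a$ and never observes. When $\sigma=0$, it follows the full-information equilibrium path. In general it has $\mathbb Ex_a(t)^2\le\sigma^2/2$, so (2) gives, against any defender,
$$
\mathbb E\Psi\le S-\mathbb E\|u_d\|^2,\qquad S:=\sigma^2(5T/2+1). \tag{10}
$$

### A. An Attacker That Can Observe

For the upper bounds we keep the control of [1]:
$$
u_d=b(\hat x_a-x_d),\qquad \dot{\hat x}_a=-\hat x_a-x_d, \tag{11}
$$
with $\hat x_a$ set equal to $x_a$ at time $0$ and at each observation.

**Proposition 1.** *In the game (7), let the defender use (11).*

*(i) Every fixed schedule whose gaps, including the first and last, are at most $\pi/\delta-1$ is secure.*

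*(ii) If the instances form a Poisson process of rate $\delta^2$, then $J\ge-\sigma^2T-O_d\delta^2T$ against every attacker.*

*Proof.* The error $e_a=x_a-\hat x_a$ satisfies $de_a=(v_a-e_a)dt+\sigma dw_a$ between observations, and $v_d=-be_a$. For a smooth function $P(t)$, between observations and up to a martingale term,
$$
(v_a^2-v_d^2)dt-d(Pe_a^2)=\Big[(v_a-Pe_a)^2-\big(\dot P+(P-1)^2+\delta^2\big)e_a^2-P\sigma^2\Big]dt. \tag{12}
$$

(i) On a gap ending at $t'$, take
$$P(t)=1+\delta\tan\big(\delta(t'-t)-\arctan(1/\delta)\big).$$
This is finite on the closed gap, because $\pi/\delta-1<(\pi-\arctan\delta)/\delta$. It cancels the middle term of (12), and $Pe_a^2$ vanishes at both ends of the gap. Hence (9) gives $\mathbb E\Psi\ge-\sigma^2\int_0^TP\,dt$.

(ii) Take $P=1$ and sum (12) over the gaps:
$$
\mathbb E\Psi\ge\mathbb E\sum_ie_a(t_i-)^2-\delta^2\,\mathbb E\|e_a\|^2-\sigma^2T .
$$
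The play is adapted to the filtration generated by the attacker's seed, the noises and the Poisson process. By the compensation formula, the first two terms cancel. Also $\mathbb EN_d=\delta^2T$. ∎

No secure strategy does substantially better than Poisson sampling. The attacker cannot see the defender's observations, but it can watch for a reaction and then abandon its feint.

**Theorem 2.** *In the game (7), let $\delta<1/25$ and $T>\delta^{-3/2}$. For every $\sigma\ge0$ and every finite $O_a$, each secure defender satisfies*
$$
\mathbb EN_d\ge(1-5\sqrt\delta)\,\delta^2\,(T-\delta^{-3/2})
$$
*against every attacker.*

*Proof.* Take the given attacker as $\gamma_a^0$. We construct a feint that satisfies (5) with a better ratio $g/p$.

*Step 1: the feint.* Let $L=\delta^{-3/2}$. Let $\phi$ be the trapezoid of height $1$ on $[0,L]$ whose two ramps have length $1/\delta$. Then $g=\sqrt\delta-\frac{10}3\delta$. The function
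$$\Phi(r)=\phi(r)^2+\int_0^r(\dot\phi^2-\delta^2\phi^2)$$
satisfies
$$
\Phi(L)=-g,\qquad \Phi(r)\le1+2\delta\le-g+1+\sqrt\delta . \tag{13}
$$

Choose $\Delta\le1/(2b)$ such that $L/\Delta$ is an integer. The attacker follows $\gamma_a^0$ until $s$. From then on it observes at the times $s+j\Delta\le T$, $j\ge0$. Let $\theta$ be the first of these times at which $|x_d|>\sqrt\Delta M$, capped at $s+L$.

On $[s,\theta)$ the attacker plays $u_a=M\dot\phi_s$. From $\theta$ on it plays
$$u_a=-x_a-\hat x_d,\qquad \dot{\hat x}_d=-2\hat x_d+b^2(x_a-\hat x_d),$$
with $\hat x_d$ reset to $x_d$ at each observation. This uses at most $T/\Delta+1$ additional observations, whatever $M$ is.

Below, constants $C_0$ are independent of $s$, $M$ and $\Delta$, while $C$ may depend on $\Delta$. Integration by parts shows that $|\int_{t'}^te^{-c(t-r)}dw_d(r)|\le3D$ for all $c\ge0$ and $t'\le t$.

*Step 2: the payoff after $\theta$.* Here $v_a=e_d:=x_d-\hat x_d$, and between observations
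$$de_d=\big(-(2+b^2)e_d+bv_d\big)dt+\sigma\,dw_d.$$
On each grid cell $H$ we therefore have $|e_d|\le b\sqrt\Delta\,\|v_d\|_{L^2(H)}+C_0D$. Since $2b^2\Delta^2\le1$, squaring and summing over the cells gives
$$
\int_\theta^T(v_a^2-v_d^2)\,dt\le C_0D^2. \tag{14}
$$

*Step 3: the payoff up to $\theta$.* Put $A=\|u_d\|_{L^2(0,\theta)}$ and $X=\sup_{[0,\theta]}|x_d|$. On $[0,s]$ we have $|x_d|\le C_0D$. Each $t\in(s,\theta]$ comes at most $\Delta$ after a grid time at which $|x_d|\le\sqrt\Delta M$. Hence
$$X\le\sqrt\Delta\,(M+bA)+C_0D.$$
Also $|x_a-M\phi_s|\le C_0D$ on $[0,\theta]$. Inserting these bounds in (8) and applying Young's inequality,
$$
\begin{aligned}
\Psi_\theta&\le M^2\Phi(\theta-s)+C_0(M+D)(D+X)-A^2\\
&\le M^2\big(\Phi(\theta-s)+C_0\sqrt\Delta\big)+CD^2 .
\end{aligned} \tag{15}
$$

*Step 4: the probability of stopping early.* Suppose the reference play has no defender observation in $(s,s+L]$. Then $x_d=x_d^0$ on $[0,s+L]$, as in Lemma 1. If in addition $\sup|x_d^0|\le\sqrt\Delta M$, then $\theta=s+L$. By Chebyshev's inequality,
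$$\mathbb P(\theta<s+L)\le\mu_s(L)+C(1+Y)/M^2.$$
Together with (9) and (13)–(15), this yields
$$
\mathbb E\Psi\le M^2\big(-g+(1+\sqrt\delta)\mu_s(L)+C_0\sqrt\Delta\big)+C(1+Y).
$$
Take $\Delta$ small and draw $s$ uniformly from $[0,T-L]$. We obtain (5) with $p=(1+\sqrt\delta)L$. The attacker's observation cost is bounded independently of $M$, so (6) follows. Finally,
$$
\frac gp=\delta^2\,\frac{1-\frac{10}3\sqrt\delta}{1+\sqrt\delta}\ge(1-5\sqrt\delta)\,\delta^2 . \qquad ∎
$$

**Remark 2.** Take $\delta=10^{-4}$ and $T=10^8$. A secure fixed schedule needs more than $3000$ observations. Poisson sampling is secure with one observation on average, and no secure strategy averages fewer than $0.94$.

### B. A Blind Attacker

If $\dot\zeta=-2\zeta+bu$ and $\zeta(0)=0$, then
$$
b^2\|u\|^2=\|\dot\zeta\|^2+4\|\zeta\|^2+2\zeta(T)^2. \tag{16}
$$
So we may take $\Gamma=b/2$ in (7), and then $\kappa\to2$ as $\delta\to0$. Define
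$$
\Lambda_0=\frac1{2\alpha^{3/2}}\approx0.140,\qquad \Lambda_1=\frac{(5/3)^{5/2}}{5\pi}\approx0.228 .
$$
The rate in Theorem 1 is then $\lambda_*=(\Lambda_0+o(1))\delta^3$.

**Theorem 3.** *In the game (7), the following hold for all $T$ and $\sigma$, provided $\delta$ is below a positive threshold that depends only on $\Lambda$.*

*(i) If $\Lambda>\Lambda_0$, some blind-secure strategy has $\mathbb EN_d\le\Lambda\delta^3T$ against the passive attacker.*

*(ii) If $\Lambda>\Lambda_1$, some strategy has $\mathbb EN_d=\Lambda\delta^3T$ and $\mathbb E\Psi\ge-C\sigma^2$ against every blind attacker. Here $C$ depends only on $\Lambda$, $\delta$ and $T$.*

The proof is in the Appendix. Part (i) shows that the constant $\alpha^{-3/2}$ in Theorem 1 cannot be increased.

**Remark 3.** The saving has a simple source. A profitable feint lasts for a time of order at least $1/\delta$. A blind attacker does not know that it has been seen, so the defender can exploit one sample for that long. An attacker that observes ends the exploitation within a time of order one.

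### C. The Rates and the Values

Let $n_{\rm fix}$, $n_{\rm sec}$ and $n_{\rm bl}$ be the infima of $\mathbb EN_d$ against the passive attacker. They are taken over secure fixed schedules, secure strategies and blind-secure strategies, respectively. Theorems 1–3 and Proposition 1 determine all three asymptotically.

**Corollary 1.** *In the game (7), for any $\sigma$ and any finite prices, as $T\to\infty$ and then $\delta\to0$,*
$$
\frac{n_{\rm fix}}T\sim\frac\delta\pi,\qquad \frac{n_{\rm sec}}T\sim\delta^2,\qquad \frac{n_{\rm bl}}T\sim\frac{\delta^3}{2\alpha^{3/2}} .
$$
*Each relation holds for both the upper and the lower limit in $T$.*

The attacker can also collect the corresponding observation costs with one mixed strategy, without knowing the defender's strategy.

**Theorem 4.** *Consider the game (7) and fix $\varepsilon_0>0$. Choose $\delta$ small enough, then $T$ large enough, then $\sigma^2/O_d$ small enough. For every finite $O_a$,*
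$$
(1-\varepsilon_0)\delta^2\le\frac{-\overline V}{O_dT}\le\frac{-\underline V}{O_dT}\le(1+\varepsilon_0)\delta^2, \tag{17}
$$
$$
(\Lambda_0-\varepsilon_0)\delta^3\le\frac{-\overline V_{\rm bl}}{O_dT}\le\frac{-\underline V_{\rm bl}}{O_dT}\le(\Lambda_1+\varepsilon_0)\delta^3. \tag{18}
$$
*The attacker can enforce the left inequality of (17) with arbitrarily small $\mathbb EN_a$.*

*Proof.* The middle inequalities always hold. The right ones follow from Proposition 1(ii) and Theorem 3(ii).

For the left ones, let $\gamma_a^0$ be the passive attacker, so that $Y\le\sigma^2T/2+\mathbb E\|u_d^0\|^2$. Use the feint of Theorem 2 for (17) and the blind feint of Theorem 1(ii) for (18). Each satisfies (5) with a constant $C$ that does not depend on $\gamma_d$.

Let the attacker be passive with probability $1-\eta$. With probability $\eta$, let it feint with
$$M^2=\frac{(1-\eta)O_d(T-L)}{\eta p}.$$
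By (5) and (10), for every $\gamma_d$,
$$
\begin{aligned}
J\le{}&(1-\eta)\big(S-\mathbb E\|u_d^0\|^2-O_d\mathbb EN_d^0\big)\\
&+(1-\eta)O_d\Big(\mathbb EN_d^0-\frac{(T-L)(g-\varepsilon)}p\Big)+\eta C\big(1+\mathbb E\|u_d^0\|^2\big).
\end{aligned}
$$
Here $C$ now includes the attacker's observation cost, and it is independent of $\eta$. The terms in $\mathbb EN_d^0$ cancel. For small $\eta$, the coefficient of $\mathbb E\|u_d^0\|^2$ is negative.

Letting $\eta\to0$ and then $\varepsilon\to0$ bounds the upper value by $S-O_d(T-L)g/p$. The ratios $g/p$ found in Theorems 1 and 2 give the claim. The attacker's expected number of observations is at most $\eta(T/\Delta+1)$, which tends to $0$ with $\eta$. ∎

**Remark 4.** If the observation problems decoupled as in [1], removing the attacker's sensor would change the value by an amount independent of $O_d$. By Theorem 4, the change grows linearly in $O_d$. In the regime of that theorem, the sensor multiplies the defender's loss by at least $4/\delta$ once $\varepsilon_0$ is small, since $1/\Lambda_1>4$. This includes the case $O_a=O_d$.

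## V. Conclusions

When an attacker in simple motion weighs evasion more than approach, a defender with a finite guarantee must observe at a positive rate, however high the price. In the family (7), the least rate is linear in $\delta$ for fixed schedules, quadratic for arbitrary strategies, and cubic if the attacker is blind. All three leading constants are sharp.

The results have three limits. The constant in the blind value (18) is determined only within the factor $\Lambda_1/\Lambda_0<1.64$, because an attacker can provoke extra observations from the strategy of Theorem 3(i). The lower bounds use arbitrarily large feints, so hard limits on the controls would need a different analysis. Games with terminal costs only, such as the case study of [1], do not satisfy (3) and are not covered.

## Appendix: Proof of Theorem 3

### A. Pulse Strategies

Let $h=1/(\Lambda\delta^3)$. The defender draws $U$ uniformly from $[0,h)$ and observes at the times $t_j=U+jh\le T$, $j\ge0$. For integrable $f$,
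$$
\mathbb E_U\sum_jf(t_j)=\frac1h\int_0^Tf(s)\,ds. \tag{19}
$$
At $s=t_j$ the defender may start a *pulse* $\zeta_s$. This is a Lipschitz function supported in $[s,s+L]$ that depends linearly and causally on samples of $x_a$. In both constructions $L=\mathcal O(1/\delta)$, so the pulses are disjoint for small $\delta$. With $\zeta$ the sum of the started pulses, the control is $u_d=(\dot\zeta+2\zeta)/b$. Constants in $\mathcal O(\cdot)$ depend only on $\Lambda$.

Write $x_a=\xi+\sigma w_a$, where $\dot\xi=u_a$. The attacker is blind, so $(\xi,w_a,w_d)$ is independent of $U$. We condition on these paths. Let $G$ be the noise-free payoff (8) at time $T$, with attacker path $\xi$ and with the same pulses started but computed from $\xi$ in place of $x_a$.

Put $W=\sup|w_a|+\sup|w_d|$. The payoff is quadratic, the pulses are linear in the samples, and $\sup|\xi|\le\sqrt T\|u_a\|$. Therefore
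$$\Psi\ge G-C\sigma W(\|u_a\|+\sigma W).$$
In each construction we will prove
$$
\mathbb E_UG\ge c\|u_a\|^2-Cm^2 \tag{20}
$$
for a constant $c>0$ and a specified $m\ge0$. By Young's inequality, (20) implies
$$
\mathbb E\Psi\ge-C(\sigma^2+\mathbb Em^2). \tag{21}
$$

From now on, $\zeta$ and $\zeta_s$ are computed from $\xi$. Extend $\xi$ to $\mathbb R$ so that it is linear on $[T,T+2]$ and zero outside $(0,T+2)$. Norms of $\xi$ are now taken over $\mathbb R$, so $\|\dot\xi\|^2=\|u_a\|^2+\xi(T)^2/2$.

In (8), use (16), $b\ge1$, $q=4+\delta^2$, and the inequalities
$$\delta^2(2\xi\zeta-\zeta^2)\ge-\delta^3\xi^2-2\delta\zeta^2,\qquad 2\xi\zeta-3\zeta^2\ge-\tfrac14\xi^2-7\zeta^2.$$
The first is applied under the integral and the second at time $T$. We obtain
$$
\begin{aligned}
G\ge{}&\|\dot\xi\|^2-(\delta^2+\delta^3)\|\xi\|^2+\tfrac14\xi(T)^2-7\zeta(T)^2\\
&+\int_0^T\big(8\xi\zeta-(8+2\delta)\zeta^2-\dot\zeta^2\big)dt .
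\end{aligned} \tag{22}
$$

### B. Proof of Part (i)

*A spectral inequality.* We claim that there are $R\ge3$ and $\varepsilon>0$, depending only on $\Lambda$, such that
$$
\int_0^\infty\big((1-\varepsilon)\dot f^2+2\Lambda\min\{r,R\}f^2\big)dr\ge(1+\varepsilon)\int_0^\infty f^2dr \tag{23}
$$
for all $f\in H_0^1(0,\infty)$.

We use the standard localization argument [12]. Let $\vartheta$ equal $0$ on $[0,R/2]$, equal $\pi/2$ on $[R,\infty)$, and be linear in between. Put $f_1=f\cos\vartheta$ and $f_2=f\sin\vartheta$, so that $\dot f_1^2+\dot f_2^2=\dot f^2+\dot\vartheta^2f^2$. Apply the Airy eigenvalue bound to $f_1$, and use $\min\{r,R\}\ge R/2$ on the support of $f_2$. This gives
$$
\int\big(\dot f^2+2\Lambda\min\{r,R\}f^2\big)\ge\Big(\min\{\alpha(2\Lambda)^{2/3},\Lambda R\}-\frac{\pi^2}{R^2}\Big)\int f^2 .
$$
Since $\Lambda>\Lambda_0$, the constant on the right exceeds $1$ for large $R$. This proves (23).

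*The strategy.* Let $L=\lceil R/\delta\rceil$ and fix $\rho>0$. For $s\in[0,T]$, let $I(s)=\mathbf 1\{|x_a(s)|>\rho\}$. At $s=t_j$, the defender starts a pulse exactly when $I(s)=1$, and it then also observes at $s+1,\dots,s+L-2$, up to time $T$.

The pulse is piecewise linear. It vanishes at $s$ and $s+L$, and it equals $x_a(s+i-1)/2$ at $s+i$ for $1\le i\le L-1$. This rule is causal. Set $m=\rho+\sigma W$, so that $|\xi(s)|>m$ implies $I(s)=1$.

*The payoff.* A pulse computed from $\xi$ satisfies, with an absolute constant $c_0$,
$$
\int_s^{s+L}\big((\zeta_s-\xi/2)^2+\dot\zeta_s^2\big)\le c_0\Big(\int_s^{s+L}\dot\xi^2+\xi(s)^2+\xi(s+L)^2\Big).
$$
Indeed, on an interior unit cell, both $|\zeta_s-\xi/2|$ and $|\dot\zeta_s|$ are bounded by the integral of $|\dot\xi|$ over that cell and the preceding one. On the first and last cells, one adds $|\xi(s)|$ and $|\xi(s+L)|$, respectively. We also have
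$$
\|\zeta_s\|^2\le\sum_{i=0}^{L-2}\xi(s+i)^2,\qquad \zeta_s(T)^2\le\max_{[T-2,T]}\xi^2\le2\xi(T)^2+4\|\dot\xi\|^2,
$$
and $\zeta_s(T)=0$ unless $s>T-L$.

During a pulse, write $8\xi\zeta-8\zeta^2=2\xi^2-8(\zeta-\xi/2)^2$. Extend $I$ by $0$ before time $0$ and by $1$ after $T$, and put $\ell(t)=\int_{t-L}^tI(s)\,ds$. Now average (22) using (19), with $1/h=\mathcal O(\delta^3)$ and $L/h=\mathcal O(\delta^2)$. For small $\delta$,
$$
\mathbb E_UG\ge\big(1-\mathcal O(\delta^2)\big)\|\dot\xi\|^2-\big(\delta^2+\mathcal O(\delta^3)\big)\|\xi\|^2+\frac2h\int_{\mathbb R}\ell\,\xi^2dt. \tag{24}
$$
Here the term $\xi(T)^2/4$ has absorbed the errors of size $\mathcal O(\delta^2)\xi(T)^2$, including the part of the last integral over $[T,T+2]$.

Let $\psi=(|\xi|-m)_+$. On each component $(s_0,s_1)$ of $\{\psi>0\}$, we have $I=1$, and $\psi$ vanishes at both ends. On that component,
$$\frac2h\,\ell(t)\ge2\Lambda\delta^2\min\{\delta(t-s_0),R\}.$$
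Apply (23) with $r=\delta(t-s_0)$ and sum over the components. Since $|\dot\psi|\le|\dot\xi|$ and $\psi\le|\xi|$,
$$
(1-\varepsilon)\|\dot\xi\|^2+\frac2h\int\ell\,\xi^2dt\ge(1+\varepsilon)\delta^2\|\psi\|^2 .
$$
Also $\|\xi\|^2\le(1+\varepsilon/2)\|\psi\|^2+Cm^2$. For small $\delta$, (24) therefore gives (20) with $c=\varepsilon/2$. By (21), and because $N_d$ is bounded, the strategy is blind-secure.

*The count.* Against the passive attacker, $\mathbb P(I(s)=1)\le\sigma^2/(2\rho^2)$. Hence
$$\mathbb EN_d\le\Lambda\delta^3T\Big(1+\frac{L\sigma^2}{2\rho^2}\Big).$$
To obtain the stated bound, run the construction with a slightly smaller $\Lambda>\Lambda_0$ and take $\rho$ large. ∎

### C. Proof of Part (ii)

*The kernel.* We use a kernel whose spectrum has the parabolic shape familiar from density estimation [13]. Let $K_0(t)=0$ for $t<0$, and
$$
K_0(t)=\frac1{4\pi\Lambda}\int_{\mathbb R}\big(\tfrac53-\nu^2\big)_+\cos(\nu t)\,d\nu\qquad(t\ge0).
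$$
It is bounded and $\mathcal O(t^{-2})$ at infinity, so it lies in $L^1\cap L^2$. Fourier inversion and Plancherel's theorem, applied to its even extension, give
$$
4\Lambda\,\mathrm{Re}\,\hat K_0(\nu)=\big(\tfrac53-\nu^2\big)_+,\qquad 2\Lambda\|K_0\|^2=\frac{2\Lambda_1}{3\Lambda}.
$$
For a kernel $K$, define
$$F_K(\nu)=\nu^2-1+4\Lambda\,\mathrm{Re}\,\hat K(\nu)-2\Lambda\|K\|^2.$$
Then $F_{K_0}(\nu)=\max\{\nu^2,5/3\}-1-2\Lambda_1/(3\Lambda)$. Because $\Lambda>\Lambda_1$, this is at least $2\varepsilon(1+\nu^2)$ for some $\varepsilon>0$. Approximating $K_0$ in $L^1\cap L^2$, we find $K\in C_c^1(0,\infty)$ with
$$
F_K(\nu)\ge\varepsilon(1+\nu^2)\qquad\text{for all }\nu. \tag{25}
$$

*The strategy.* Put $k(t)=K(\delta t)/2$. At every $s=t_j$, the defender starts the pulse $k(\cdot-s)\,x_a(s)$. It makes no other observations, so $\mathbb EN_d=T/h=\Lambda\delta^3T$.

*The payoff.* We have $\|k\|^2=\|K\|^2/(4\delta)$, $\|\dot k\|^2=\mathcal O(\delta)$ and $\sup|k|=\mathcal O(1)$. The pulses are disjoint, so (19) gives
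$$
\mathbb E_U\int_0^T\zeta^2\le\frac{\|k\|^2\|\xi\|^2}h,\qquad
\mathbb E_U\Big[\int_0^T(2\delta\zeta^2+\dot\zeta^2)+7\zeta(T)^2\Big]=\mathcal O(\delta^3)\|\xi\|^2 .
$$
It also gives
$$
\mathbb E_U\int_0^T\xi\zeta=\frac1h\int_0^T\xi\,(k*\xi)\ge\frac1h\int_{\mathbb R}\xi\,(k*\xi)-\mathcal O(\delta^{5/2})\|\xi\|^2 .
$$
In the last step, the integral over $[T,T+2]$ is bounded using $\sup|k*\xi|\le\|k\|\|\xi\|$.

Insert these estimates in (22), and use Plancherel's theorem with $\hat k(\nu)=\hat K(\nu/\delta)/(2\delta)$. By (25),
$$
\begin{aligned}
\mathbb E_UG&\ge\frac{\delta^2}{2\pi}\int F_K(\nu/\delta)\,|\hat\xi(\nu)|^2d\nu-\mathcal O(\delta^{5/2})\|\xi\|^2\\
&\ge\varepsilon\|\dot\xi\|^2+\big(\varepsilon\delta^2-\mathcal O(\delta^{5/2})\big)\|\xi\|^2 .
\end{aligned}
$$
For small $\delta$, this is (20) with $m=0$. Then (21) gives $\mathbb E\Psi\ge-C\sigma^2$. ∎
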